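# Determining How Many Subjects to Trim in Estimating Counterfactual Survival Functions: A Sharp $(\log n)^2$ Threshold for Asymmetric Trimming

Claude

*Autonomous unpublished manuscript*

**Running head:** How Much Asymmetric Trimming Is Enough?

**Abbreviations:** IPCW: inverse probability of censoring weighting; IPTW: inverse probability of treatment weighting; PS: propensity score; VC: Vapnik–Chervonenkis

**Abstract**

Asymmetric trimming discards subjects whose propensity score lies below the $k$th smallest score of the treated or above the $k$th largest score of the controls. The remaining data are then weighted and analyzed as if no trimming had occurred. We ask how large $k$ must be for this practice to give valid confidence intervals for counterfactual survival differences in the retained population, however poor the overlap. For a sample of size $n$ and $k=o(n)$, validity is guaranteed if and only if $k/(\log n)^2\to\infty$. Otherwise there is a fixed, correctly specified model in which the coverage of a nominal 95% interval is repeatedly as low as any prescribed level. This dichotomy holds with known scores and with fitted logistic propensity and Weibull censoring models. With known scores, the worst-case error of the normal approximation has exact order $\{(\log n)^2/k\}^{1/4}$ between the threshold and $k=n^{1/10}$. Drawing the count at random lowers the requirement to $k/\log n\to\infty$, and no outcome-blind choice of the count lowers the exponent further. A variant of the rule also handles extreme censoring weights.

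## INTRODUCTION

Cheng et al. [1] combined propensity score (PS) weighting with inverse probability of censoring weighting (IPCW) to estimate counterfactual survival functions. They compared inverse probability of treatment weighting (IPTW) with symmetric trimming [2], asymmetric trimming [3] and overlap weighting [4]. After trimming, they advised refitting the score models and using the ordinary IPTW variance estimator. Their simulations show that a little asymmetric trimming can matter greatly. Under weak overlap, one estimator had efficiency 0.91 relative to untrimmed IPTW when the cutoffs were the most extreme treated and control scores. The figure rose to 8.34 when each cutoff moved inward by about ten subjects of the relevant group. This raises a question: how far must the cutoffs move before the ordinary interval can be trusted?

Existing theory restricts the overlap. Yang and Ding [5] studied fixed cutoffs. Khan and Ugander [6] studied data-dependent trimmed populations with the PS bounded away from 0 and 1. Ma and Wang [7] obtained normal limits for regularly varying PS tails when the expected number of trimmed weights diverges. Chaudhuri and Hill [8] trimmed $o(\log n)$ terms under power-law tails. Dorn [9] proved uniform normality of a thresholded doubly robust estimator under a polynomial tail bound. Under very weak overlap his thresholds exceed $n^{-1/2}$, and so can affect polynomially many weights. The last three papers target the overall population, whereas we follow [1, 2, 6] in targeting the retained one. In probability theory, normality of trimmed sums has been characterized for a given distribution [10, 11], and self-normalized trimmed sums are known to have nonnormal limits [12].

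In this article, we determine the amount of asymmetric trimming that works for all PS distributions. The threshold is $(\log n)^2$, and we are not aware of an earlier result identifying it. From the literature on trimmed sums we borrow the device of conditioning on the cutoffs, and the observation that the $\sqrt k$ ranks around a cutoff govern normality. The additional ingredient is that inverse probability weights always have mean 2.

## METHODS

### *Notation and Assumptions*

We observe $n$ independent copies of $(X,A,U,\delta)$. Here $X$ denotes covariates, $A\in\{0,1\}$ is the treatment, $U=\min(T,C)$ and $\delta=I(T\le C)$, with failure time $T$ and censoring time $C$. As in [1], we assume consistency, conditional exchangeability, and independence of $T$ and $C$ given $(X,A)$.

Fix a time $t$ with $P(C=t)=0$, and write
$$e(X)=P(A=1\mid X),\quad S_a(X)=P(T^{(a)}>t\mid X),\quad K_a(u,X)=P(C\ge u\mid X,A=a).$$
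For $0<\eta\le1/2$, let $\mathcal P(\eta)$ contain the distributions for which, almost surely and for $a=0,1$,
$$0<e(X)<1,\qquad \eta\le S_a(X)\le1-\eta,\qquad K_a(t,X)\ge\eta .$$
This class places no restriction on how close the PS comes to 0 or 1, or how often.

### *Asymmetric Trimming and Its Estimand*

Order the subjects by $R_i=(e(X_i),\zeta_i)$, where independent uniform variables $\zeta_i$ break ties. Given counts $J_1$ and $J_0$, let $L$ be the position of the $J_1$th treated subject from the bottom, and $H$ that of the $J_0$th control from the top. Let $\mathcal E$ be the event that both exist and $L<H$. On $\mathcal E$ we retain subjects $L,\dots,H$. Otherwise no interval is reported.

The *fixed-count rule* has $J_1=J_0=k$. It is the quantile step of [3], with the quantiles specified through counts. The *random-count rule* draws $J_1$ and $J_0$ independently and uniformly from $\{1,\dots,k\}$, independently of the data.

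The retained population is $\mathcal O=\{R_L\le R\le R_H\}$. With the cutoffs held fixed, the estimand is
$$\Delta_{\mathcal O}=S^{(1)}_{\mathcal O}-S^{(0)}_{\mathcal O},\qquad S^{(a)}_{\mathcal O}=E\{S_a(X)\mid R\in\mathcal O\}.$$

### *Estimators with Known and Fitted Scores*

Let $w=A/e(X)+(1-A)/\{1-e(X)\}$. Estimators I and II of [1] are weighted means of
$$Y^{I}=1-\frac{\delta I(U\le t)}{K_A(U,X)}\qquad\text{and}\qquad Y^{II}=\frac{I(U>t)}{K_A(t,X)}.$$
Both satisfy $E(Y\mid X,A,T)=I(T>t)$, and our results apply to either unless stated otherwise. Let $W_a$ be the total weight of the retained subjects in group $a$, and $\hat S^{(a)}$ their weighted mean of $Y$. Define
$$\hat\Delta=\hat S^{(1)}-\hat S^{(0)},\qquad u_i=\frac{(2A_i-1)w_i(Y_i-\hat S^{(A_i)})}{W_{A_i}},\qquad \hat V=\sum_{\text{retained}}u_i^2 .$$
The Wald statistic is $Z=(\hat\Delta-\Delta_{\mathcal O})/\hat V^{1/2}$, set to 0 when undefined. We measure its distance from normality by
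$$d_n(P)=\sup_x\big|P(\mathcal E,\ Z\le x)-P(\mathcal E)\Phi(x)\big| .$$
The coverage of the 95% interval is $P\{\mathcal E,\ |Z|\le\Phi^{-1}(0.975)\}$.

The *fitted procedure* follows the advice in [1].

1. Fit a logistic PS model with index $\beta^TX$ to the full sample. Retain the population $\hat{\mathcal O}$ whose fitted score lies between the $k$th smallest treated value and the $k$th largest control value, inclusive.
2. Fit the logistic model and the Weibull models $K_a(u,X)=\exp(-u^{\gamma_a}e^{\theta_a^TX})$ to the retained subjects by maximum likelihood. Call the full parameter $\vartheta$.
3. Estimate $\Delta_{\hat{\mathcal O}}$ with the fitted scores, and use the sandwich variance $\hat V=\sum_{\text{retained}}(u_i+\hat G^T\hat I^{-1}\dot\ell_i)^2$.

Here $\dot\ell_i$ is the likelihood score, $\hat I$ is the total observed information, and $\hat G=\partial\hat\Delta/\partial\vartheta$, all evaluated at $\hat\vartheta$. For this procedure we use the following condition.

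**(R)** The score models are correct and $X$ includes an intercept. For some $c>0$, $Ee^{c|X|}<\infty$ and $\beta^TX$ has a density bounded by $c^{-1}e^{-c|s|}$. The Fisher information is finite and nonsingular. The second derivatives of the log-likelihood have a square-integrable envelope near the true $\vartheta$.

Condition (R) allows the weights to have infinite variance.

## THEORETICAL RESULTS

### *Accuracy of the normal approximation*

**Theorem 1.** *Use known scores and the fixed-count rule.*

*(a) For all $n\ge2$, $k\ge1$ and $P\in\mathcal P(\eta)$,*
$$d_n(P)\le c_\eta\{(\log n)^2/k\}^{1/4},$$
*where $c_\eta$ depends only on $\eta$.*

*(b) There are absolute constants $c,\eta_0>0$ and $n_0$ such that, for $\eta\le\eta_0$, $n\ge n_0$ and $k\le n^{1/10}$,*
$$\sup_{P\in\mathcal P(\eta)}d_n(P)\ge c\min\big[1,\{(\log n)^2/k\}^{1/4}\big].$$

The rate has a simple explanation. The weights total about $2n$, so their logarithms span a range of order at most $\log n$. The cutoff fluctuates across about $\sqrt k$ treated subjects. It therefore typically lands beside at least about $\sqrt k/\log n$ retained subjects of comparable weight. That number is the worst-case effective sample size.

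### *Confidence interval coverage*

**Theorem 2.** *Use the fixed-count rule with $k=k_n=o(n)$.*

*(a) Suppose $k_n/(\log n)^2\to\infty$. With known scores, the coverage tends to 95% for every $\eta$ and every $P\in\mathcal P(\eta)$. The same holds for the fitted procedure when $P$ also satisfies (R).*

*(b) Suppose $k_n/(\log n)^2\not\to\infty$. For every $\varepsilon>0$ there are $\eta>0$ and a single $P\in\mathcal P(\eta)$, satisfying (R) and not depending on $n$, for which the lower limit of the coverage is at most $\varepsilon$. This holds both with known scores and for the fitted procedure.*

Part (b) covers every sequence $k_n\le c(\log n)^2$, however large the constant $c$. The example has one covariate, exponential failure and censoring times, and no treatment effect.

### *Other ways to choose the count*

**Theorem 3.** *Use known scores.*

*(a) For the random-count rule, $d_n(P)\le c_\eta(\log n/k)^{1/2}$ for all $n\ge2$, $k\ge1$ and $P\in\mathcal P(\eta)$.*

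*(b) Fix $0<\varepsilon<1$. Let counts $J_1,J_0\le(\log n)^{1-\varepsilon}$ be chosen by any rule based on the covariates, the treatments and external randomization. Then $\liminf_n\sup_{P\in\mathcal P(\eta)}d_n(P)>0$.*

The random-count rule never discards more subjects than the fixed-count rule with the same $k$. Yet at $k\asymp(\log n)^{3/2}$ it is uniformly valid and the fixed-count rule is not.

### *Extreme censoring scores*

For estimator II, the lower bound on $K_a$ can also be removed. Put $\pi_a(X)=P(A=a\mid X)K_a(t,X)$ and $\pi=\min(\pi_0,\pi_1)$. Let $a^*(X)$ attain the minimum, and call a subject *marked* if $A=a^*(X)$ and $U>t$.

Order the subjects by $(\pi(X),\zeta)$, and retain the $J$th marked subject and everyone above. Now $\mathcal E$ is the event that this subject exists, and $\mathcal O$ is the population above this cutoff. The estimator, the variance and $d_n$ are defined as before.

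**Theorem 4.** *Use known scores and estimator II, and replace $K_a(t,X)\ge\eta$ by $K_a(t,X)>0$. The bound in Theorem 1(a) holds for $J=k$. The bound in Theorem 3(a) holds for $J$ drawn uniformly from $\{1,\dots,k\}$ independently of the data.*

## DISCUSSION

We have shown that a polylogarithmic count justifies the usual interval after asymmetric trimming, and have identified the required order. With known scores, no knowledge of the PS tails is needed.

A small count need not mean a small change of population, because all subjects beyond a cutoff are discarded. If $P\{e(X)\le x\}\asymp x^\nu$ near zero, the fraction removed in that tail is of order $(k/n)^{\nu/(1+\nu)}$. The estimand differs from the overall effect by at most twice the discarded population fraction, so that fraction should be reported. Our results concern validity and do not contest the efficiency advantage of overlap weighting found in [1].

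There are several limitations. The threshold is a worst case, and regular tails can need less trimming [7, 8]. We have not optimized constants or run simulations, so the theorems do not prescribe $k$ for a particular $n$. The intervals are pointwise in time, and Theorems 1, 3 and 4 assume known scores. We omit the preliminary restriction to the common PS range used in [3]. Finally, the bounds on $S_a$ and $K_a$ exclude models in which unbounded covariates drive these probabilities to their extremes, including the simulation model of [1].

## WEB MATERIAL

### *Web Appendix 1: Upper bounds with known scores*

We write $x\lesssim y$ for an inequality up to a constant. In this appendix the constant depends only on $\eta$, or on $M$ in Lemma 3. On $\mathcal E$, define
$$N=H-L-1,\qquad \bar w=\max(w_L,w_H),\qquad Q=\sum_{i=L}^Hw_i^2,\qquad h=\bar w^2/Q .$$
Every weight attainable in $\mathcal O$ is at most $\bar w$. Call the $N$ subjects strictly between the cutoffs *interior*. Let $\mathcal G$ record the counts, the original labels of the interior subjects, and the data of all other subjects.

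**Lemma 1.** *Under either count rule, given $\mathcal G$ and on $\mathcal E$, the interior subjects are independent draws from $P'=P(\,\cdot\mid R_L<R<R_H)$.*

*Proof.* A set of labels is the interior exactly when two conditions hold. First, the cutoffs computed from the other subjects exist and are adjacent among them, in the right order. Second, each subject in the set lies between those cutoffs. The first condition does not involve the set's data, and the second factorizes over its members. ∎

**Lemma 2.** *We have $E(h;\mathcal E)\le4\rho\log(2n)$, where $\rho=2/\sqrt k$ for the fixed-count rule and $\rho=1/k$ for the random-count rule.*

*Proof.* We first show that a sum $B$ of independent Bernoulli variables with means at most $1/2$ satisfies
$$P(B=k-1)\le2/\sqrt k.\tag{1}$$
This is trivial for $k=1$, so let $j=k-1\ge1$. If $EB<j/2$, Chebyshev's inequality gives the bound $\min(1,2/j)$. Otherwise $\operatorname{var}B\ge j/4$. The characteristic function then has modulus at most $\exp\{-2u^2\operatorname{var}(B)/\pi^2\}$ on $[-\pi,\pi]$, and Fourier inversion gives the bound $\sqrt{\pi/(2j)}$. Both bounds are at most $\sqrt{2/j}\le2/\sqrt k$.

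Now condition on the ordered scores $e_1\le\dots\le e_n$. The treatments are then independent. If $\bar w=w_L$, then $e_L\le1-e_H\le1-e_L$, so $e_L\le1/2$. For $e_i\le1/2$, the event $\sum_{l<i}A_l=J_1-1$ has probability at most $\rho$, by (1) or by uniformity of $J_1$. This event is independent of $(A_i,\dots,A_n,J_0)$.

Writing $Q_i=\sum_{l=i}^Hw_l^2$, with empty sums if $H$ does not exist, we obtain
$$E(h;\ \mathcal E,\ \bar w=w_L)\le\rho\,E\sum_{i<H}\frac{w_i^2}{Q_i}\le\rho\,E\sum_{i<H}\log\frac{Q_i}{Q_{i+1}}\le2\rho\,E\log\sum_{i=1}^nw_i .$$
The last step telescopes and uses $w_H\ge1$. Since $Ew=2$, Jensen's inequality bounds the right side by $2\rho\log(2n)$. The case $\bar w=w_H$ is symmetric. ∎

Let $\psi=(2A-1)w(Y-S_{\mathcal O}^{(A)})$, $\omega=w(1+|Y|)$, $v=E'\psi^2$ and $\sigma^2=Nv$. Then $|\psi|\le\omega$, and $\psi I(A=a)$ has mean zero under $P'$.

**Lemma 3.** *Let $P'$ be $P$ conditioned on an event determined by $(X,\zeta)$. Compute $Z$, centered at the effect under $P'$, from $N$ independent draws from $P'$ and at most two subjects with fixed data. Suppose $\omega\le b$ for all these subjects and $E'\omega^2\le Mv$. With $\lambda=b^2/\sigma^2$,*
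$$\sup_x|P(Z\le x)-\Phi(x)|\lesssim\sqrt\lambda .$$

*Proof.* We may assume $\lambda\le1$. Since $E(|Y|\mid X,A)\le2$, we have $v\le bE'\omega\le6b$. Hence $v/N\le36\lambda$ and $b/N\le6\lambda$.

Summing over the subjects in group $a$, put $Z_a=\sum\psi_i/\sigma$ and
$$(x_{a1},\dots,x_{a5})=\Big(\frac{\sum w_i}{N},\ \frac{\sum\psi_i}{N},\ \frac{\sum\psi_i^2}{\sigma^2},\ \frac{\sum w_i\psi_i}{\sigma^2},\ \frac{\sum w_i^2}{\sigma^2}\Big).$$
With $r_a=x_{a2}/x_{a1}$,
$$Z=\frac{\sum_aZ_a/x_{a1}}{\big\{\sum_a(x_{a3}-2r_ax_{a4}+r_a^2x_{a5})/x_{a1}^2\big\}^{1/2}}.$$

Let $B$ collect the ten $x_{aj}$ minus the means of their random parts. These means are bounded. They equal 1 for $x_{a1}$, 0 for $x_{a2}$, and 1 for $x_{03}+x_{13}$. Each subject contributes $O(\lambda)$ to $B$, and the centered random contributions $B_i$ satisfy $\sum E|B_i|^2\lesssim\lambda$. Thus $E|B|^2\lesssim\lambda$.

For $|B|$ below a small constant, $Z=\sum_aZ_aF_a(B)$, where $F_a$ is Lipschitz and $F_a(0)=1$. Extend $F_a$ to a bounded Lipschitz function on $\mathbb R^{10}$. This changes the statistic with probability $O(\lambda)$.

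Write the modified statistic as $\Sigma+\Gamma$, where $\Sigma=\sum g_i$ and $g_i=\psi_i/\sigma$ over the random subjects. We use Theorem 2.1 of Chen and Shao [13]. It states that, for independent centered $g_i$ with $|g_i|\le1$ and total variance 1,
$$\sup_x|P(\Sigma+\Gamma\le x)-\Phi(x)|\le6.1\sum E|g_i|^3+E|\Sigma\Gamma|+\sum E|g_i(\Gamma-\Gamma^{(i)})|,$$
whenever $\Gamma^{(i)}$ does not involve subject $i$.

The first term is $O(\sqrt\lambda)$. So is the second, because $|\Gamma|\lesssim\sqrt\lambda+(|Z_0|+|Z_1|)|B|$ and $\Sigma,Z_0,Z_1$ have bounded fourth moments. For the third, let the superscript $(i)$ denote deletion of subject $i$'s centered contributions. Then
$$|\Gamma-\Gamma^{(i)}|\lesssim|g_i||B^{(i)}|+\big(1+|Z_0^{(i)}|+|Z_1^{(i)}|\big)|B_i| .$$
Independence and the Cauchy–Schwarz inequality give $O(\sqrt\lambda)$ again. ∎

**Proof of Theorems 1(a) and 3(a).** We have $|Y|\le1/\eta$ and $\operatorname{var}(Y\mid X,A)\ge S_A(1-S_A)\ge\eta^2$, so $v\ge\eta^2E'w^2$. By Lemma 1, Lemma 3 applies given $\mathcal G$ with $b=2\bar w/\eta$. Here $\lambda\lesssim\lambda_0:=\bar w^2/(NE'w^2)$, with $\lambda_0=\infty$ if $N=0$. Jensen's inequality gives
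$$E(h\mid\mathcal G)\ge\frac{\bar w^2}{2\bar w^2+NE'w^2}\ge\frac{\min(1,\lambda_0)}3.\tag{2}$$
Therefore $d_n(P)\lesssim\{E(h;\mathcal E)\}^{1/2}$, and Lemma 2 completes the proof. ∎

**Proof of Theorem 4.** Let $L$ be the position of the $J$th marked subject. As in Lemma 1, the $N=n-L$ subjects above it are conditionally independent draws from the retained population. They and subject $L$ satisfy $\omega\le b=2/\pi(X_L)$.

Since $\operatorname{var}(Y^{II}\mid X,A=a)=S_a/K_a-S_a^2\ge\eta^2/K_a$,
$$v\ge\eta^2\sum_aE'(1/\pi_a),\qquad E'\omega^2\le4\sum_aE'(1/\pi_a).$$
Thus Lemma 3 applies. Put $\tilde w=I(\text{marked})/\pi(X)$. Then $E\tilde w\le1$ and $E'\tilde w^2\le v/\eta^2$, so $\lambda\lesssim\tilde w_L^2/(NE'\tilde w^2)$.

Given the covariates, the marks are independent with probabilities at most $\pi\le1/2$. The argument of Lemma 2, with the last marked subject bounded separately, gives
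$$E\Big(\frac{\tilde w_L^2}{\sum_{i\ge L}\tilde w_i^2};\ \mathcal E\Big)\le\rho\{1+2\log(1+n)\}.$$
The proof concludes as in (2). ∎

### *Web Appendix 2: Proof of Theorem 2(a)*

Constants may now depend on the fixed $P$. Every tail of $R$ with positive probability contains more than $k=o(n)$ treated and control subjects with probability tending to one. Hence $P(\mathcal E)\to1$, $N/n\to_p1$ and $P(\mathcal O)\to_p1$. With Theorem 1(a), this proves the claim for known scores.

For the fitted procedure, the symbols of Web Appendix 1 continue to refer to trimming by the true PS. Write $\mathbb GF=\sum_{i=1}^n\{F(O_i)-PF\}$, where $O_i$ is subject $i$'s data and random sets are held fixed in $PF$. Steps 1 and 2 use only $k=o(n)$.

**Step 1: Ranking by the fitted score.** We show that, for $F=I(A=a)w$ or $F=I(A=a)wY$,
$$\mathbb G\{F(1_{\hat{\mathcal O}}-1_{\mathcal O})\}=o_p(\sqrt n)+O_p(\bar w),\qquad\sum_{\hat{\mathcal O}\triangle\mathcal O}w_i^2=o_p(n)+O_p(\bar w^2).\tag{3}$$

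Choose $c_1$ with $P(|X|>c_1\log n)\le n^{-3}$. The region outside this ball is empty with probability tending to one, and it contributes $o(1)$ to $nPF$. Put $\epsilon_n=n^{-1/2}(\log n)^2$. The initial logistic estimate is $\sqrt n$-consistent. So, with probability tending to one, the fitted and true indices differ by at most $\epsilon_n/2$ throughout the ball, and the two pairs of cutoffs do likewise.

Divide the range of $s=\beta^Tx$ on the ball into at most $n$ cells of length $\epsilon_n$. Inside the ball, $\hat{\mathcal O}\triangle\mathcal O$ lies in at most six cells adjacent to the true cutoffs. In particular, $P(\hat{\mathcal O})\to_p1$. Let $b$ be the supremum of $1+e^{|s|}$ on a cell. It bounds the weights there, and $b\lesssim\bar w$ on those six cells.

*Cells with $b\le\sqrt n/(\log n)^4$.* Here $E(w^2;\text{cell})\le2bP(\text{cell})\lesssim(\log n)^{-2}$. We use the following consequence of Talagrand's inequality and the VC moment bound [14, Propositions 2.1 and 2.2]. For a VC-subgraph class of bounded index, with functions bounded by $b'$ and standard deviations at most $\tau\in[b'/n,b']$,
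$$\sup|\mathbb GF|\lesssim\tau\sqrt{n\log n}+b'\log n\quad\text{with probability }1-O(n^{-2}).$$
Apply this to $F1_{\text{cell}}1_E$, with $E$ ranging over strips between parallel hyperplanes. The resulting bound is $o(\sqrt n)$. Bernstein's inequality gives $\sum_{\text{cell}}w_i^2=o(n)$ with the same probability. A union bound covers all these cells.

*Cells with $b>\sqrt n/(\log n)^4$.* Here $|s|\ge(\log n)/3$, so $P(\text{cell})\le n^{-1/2-c_2}$ for some $c_2\in(0,1/4)$. The expected number of subjects in the cell with weight above 2 is $O\{nP(\text{cell})/b\}=O(n^{-c_2/2})$. Fix an integer $r>2/c_2$. With probability tending to one, every such cell has fewer than $r$ of these subjects and at most $2n^{1/2-c_2}$ subjects in total. Also $nE(w;\text{cell})=o(\sqrt n)$.

Together, the two cases prove (3).

**Step 2: Refitting.** The class $\{\dot\ell1_E\}$ is Donsker and has mean zero, because $E(\dot\ell\mid X)=0$. Asymptotic equicontinuity [15, Lemma 19.24] gives
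$$\sum_{\hat{\mathcal O}}\dot\ell_i=\sum_{\mathcal O}\dot\ell_i+o_p(\sqrt n)=O_p(\sqrt n).$$
Removing $o_p(n)$ subjects does not change the limit of an average with an integrable envelope. The averaged Hessian therefore converges locally uniformly. The log-likelihood is concave, so
$$n(\hat\vartheta-\vartheta)=I^{-1}\sum_{\mathcal O}\dot\ell_i+o_p(\sqrt n),$$
where $I$ is the Fisher information.

Consider parameters within $(\log n)^{-2}$ of $\vartheta$, and $|X|\le c_1\log n$. For $j=1,2$, the $j$th derivatives of $w$ and $wY$ are $O(w|X|^j)$, and those of $Y$ are $O(|X|^j)$. This uses that $K_a(t,X)\ge\eta$ bounds $e^{\theta_a^TX}$, and that $u^{\gamma}|\log u|^j$ is bounded on $(0,t]$.

Since $E(w|X|^2)=2E|X|^2<\infty$, the gradient of $\hat\Delta$ converges to a finite constant $G$, and its Hessian is $O_p(1)$. Moreover, $W_a/n\to_p1$ and $\hat S^{(a)}-S^{(a)}_{\mathcal O}\to_p0$. The fitted weights are uniformly $w_i\{1+o_p(1)\}$, and the fitted $Y_i$ are uniformly $Y_i+o_p(1)$. With $\chi=G^TI^{-1}\dot\ell$, it follows that
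$$n\{\hat\Delta(\hat\vartheta)-\hat\Delta(\vartheta)\}=\sum_{\mathcal O}\chi_i+o_p(\sqrt n),\tag{4}$$
$$n^2\hat V=\sum_{\hat{\mathcal O}}(\psi_i+\chi_i+r_i)^2,\qquad\sum_{\hat{\mathcal O}}r_i^2=o_p\Big(\sum_{\hat{\mathcal O}}w_i^2\Big).\tag{5}$$

**Step 3: Normality.** Lemma 2 and (2) give $\bar w=o_p(\sigma)$. Also $\sigma^2\gtrsim n$ with probability tending to one, and $Q=O_p(\sigma^2)$.

At the true $\vartheta$,
$$W_a(\hat S^{(a)}-S^{(a)}_{\hat{\mathcal O}})=\mathbb G\big\{1_{\hat{\mathcal O}}I(A=a)w(Y-S^{(a)}_{\hat{\mathcal O}})\big\}.$$
By (3), replacing $1_{\hat{\mathcal O}}$ by $1_{\mathcal O}$ costs $o_p(\sigma)$. Replacing $S^{(a)}_{\hat{\mathcal O}}$ by $S^{(a)}_{\mathcal O}$ also costs $o_p(\sigma)$. Indeed, their difference is $o_p(1)$, and $\mathbb G\{1_{\mathcal O}I(A=a)w\}=O_p(\sigma)$ by Lemma 1 and $N-nP(\mathcal O)=O_p(\sqrt n)$. With (3)–(5), we obtain
$$n(\hat\Delta-\Delta_{\hat{\mathcal O}})=\sum_{\mathcal O}(\psi_i+\chi_i)+o_p(\sigma),\qquad n\hat V^{1/2}=\Big\{\sum_{\mathcal O}(\psi_i+\chi_i)^2\Big\}^{1/2}+o_p(\sigma).$$

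The two boundary subjects contribute $o_p(\sigma)$. Given $\mathcal G$, the remaining terms are independent and centered. The censoring score has mean zero given $(X,A,T)$, and the logistic score depends only on $(X,A)$. Conditioning on $(X,A,T)$ therefore gives
$$\operatorname{var}'(\psi+\chi)\ge E'\{w^2S_A(1-S_A)\}\gtrsim v .$$
Lindeberg's condition holds because $|\psi|\lesssim\bar w=o_p(\sigma)$, while $\chi^2$ is integrable and $dP'/dP\le2$ with probability tending to one. It yields both the central limit theorem and the law of large numbers for the squares. Hence the Wald statistic is asymptotically standard normal. ∎

### *Web Appendix 3: Lower bounds*

**The design.** Take one covariate $X_1=\operatorname{logit}e$, and put $y=-\log e$. For $m>0$ and $\kappa\ge0$ with $m+\kappa\le2n^{1/10}$, define
$$g_n(y)=\frac mnI(0.5\log n\le y\le0.8\log n)+\frac\kappa nI(0.8\log n<y\le0.8\log n+1).$$
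Give $y$ the density $e^yg_n(y)$ on this *tail*. Its total mass is at most $6n^{-1/10}$, and treated subjects have sub-density $g_n$ there. Spread the remaining mass uniformly over $X_1\in[-1,1]$.

Every subject other than a treated tail subject has weight below 4. Outcomes will be independent of $(X,A)$, so $\Delta_{\mathcal O}=0$, and we omit outcomes from $\mathcal G$.

Let $\mathcal A$ be the event that $\mathcal E$ holds, $N\ge n/2$, $P(\mathcal O)\ge1/2$ and $W_0,W_1\in[n/2,2n]$. For any counts at most $n^{1/10}$,
$$P(\mathcal A^c)=O(n^{-1/10}),\qquad W_a/n\to_p1 .$$
To see this, note that each end interval of $[-1,1]$ of length $n^{-1/2}$ contains more than $n^{1/10}$ subjects of each group, except with probability $O(n^{-1/2})$. The tail has expected total weight $O(n^{9/10})$. The remaining weights are bounded, so Chebyshev's inequality applies to them.

For the fixed-count rule, put $D=0.1\,m\log n$ and $\kappa=(k-D)_+$. Let $\mathcal F$ be the $\mathcal G$-measurable event that $\mathcal E$ holds, $N\ge n/2$, $P(\mathcal O)\ge1/2$ and $0.6\log n\le y_L\le0.8\log n$.

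The number of treated subjects above $0.8\log n$ has mean $\kappa$. The number above $0.6\log n$ has mean $\kappa+2D\ge k+D$. Chebyshev's inequality gives
$$P(\mathcal F^c)\le(2k+D)/D^2+o(1).\tag{6}$$
On $\mathcal F$ we have $\bar w=e^{y_L}\ge n^{0.6}$. By Lemma 1, the interior treated subjects have conditional intensity between $m/2$ and $2m$ on $[0.5\log n,y_L)$. Two facts follow, conditionally on $\mathcal G$.

**(i)** With probability at least $1-8/m$, at least $m/4$ retained treated subjects have $y\ge y_L-1$.

**(ii)** For fixed $r\ge0$, let $\mathcal K_r$ be the retained treated subjects with $y\ge y_L-r$. Then $E|\mathcal K_r|\le1+2mr$. The other retained subjects have
$$E\sum w_i^2\le me^{-2r}\bar w^2+16n=\{me^{-2r}+o(1)\}\bar w^2 .$$

**Proof of Theorem 2(b).** Along a subsequence, $k\le c_0(\log n)^2$ for some $c_0$. We first use the design above at each such $n$, with a constant $m\ge200$. Let $T$ and $C$ be independent exponential variables with $P(T\le t)=P(C\le t)=p\le1/2$. This distribution belongs to $\mathcal P(p)$.

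For either estimator, $|Y-(1-p)|\le2$. On $\{U>t\}$, the residual $Y-(1-p)$ equals a constant $d\ge p$.

Take $r=2\log(1/p)$ and work on $\mathcal F$. By (ii), every subject in $\mathcal K_r$ has $U>t$, except with probability at most $2p(1+2mr)$. The other retained subjects have centered outcomes, and their $\sum\psi_i^2$ has conditional mean at most $5mp^4\bar w^2$. Thus, except with probability $10mp^2$, they satisfy
$$\Big|\sum\psi_i\Big|\le p\bar w,\qquad\sum\psi_i^2\le p^2\bar w^2 .$$
Put $M=\sum_{\mathcal K_r}w_i/\bar w$, so that $\sum_{\mathcal K_r}w_i^2\le M\bar w^2$. By (i), $M\ge m/11$ except with probability $8/m$. On these events,
$$\frac{\sum_{\mathcal O}\psi_i}{(\sum_{\mathcal O}\psi_i^2)^{1/2}}\ge\frac{M-1}{\sqrt{M+1}}>3.\tag{7}$$

By (ii), $Q=O_p(\bar w^2)$, and each group's sum of $\psi_i$ is $O_p(\bar w)$. Since $W_a/n\to_p1$,
$$n\hat\Delta=\sum_{\mathcal O}\psi_i+o_p(\bar w),\qquad n\hat V^{1/2}=\Big(\sum_{\mathcal O}\psi_i^2\Big)^{1/2}+o_p(\bar w).\tag{8}$$
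On the events above, the square root is at least $p\bar w$. By (6)–(8), the coverage is at most
$$\frac{200c_0}{m^2}+\frac8m+2p\{1+4m\log(1/p)\}+10mp^2+o(1).\tag{9}$$
Choosing $m$ large and then $p$ small makes this less than $\varepsilon$.

To obtain a single $P$, choose $n_j$ from the subsequence with $n_1$ large and $n_{j+1}\ge n_j^{10}$. Use the tail density $e^y\sum_jg_{n_j}(y)$, with the remaining mass uniform on $[-1,1]$ as before.

At $n=n_j$, the later blocks contain a treated subject with probability at most a constant times $n_j\sum_{l>j}(\log n_l)^2/n_l\to0$. The earlier blocks have weights at most $n^{0.1}$, so they add only $O(n^{1.1})=o(\bar w^2)$ to (ii). The required limits of $N/n$, $P(\mathcal O)$ and $W_a/n$ hold for every fixed $P$, as in Web Appendix 2. Thus (9) holds along $n_j$.

The tail density is $O(e^{-y/10})$, and $1\le|dX_1/dy|\le2$ there. The exponential censoring law is a Weibull model with zero slope. Hence (R) holds. The fitted logistic slope is positive with probability tending to one, and then $\hat{\mathcal O}=\mathcal O$. Because $\sqrt n=o(\bar w)$ on $\mathcal F$, equations (4) and (5) show that (8) also holds for the fitted procedure. ∎

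The sharp rate requires one expansion. Suppose there is no censoring by time $t$ and $P(T>t)=1/4$. Condition on all covariates, treatments and tie-breakers. For the retained subjects, put
$$c_i=(2A_i-1)w_i/W_{A_i},\qquad\alpha_i=c_i/\|c\|,\qquad\Lambda_j=\sum\alpha_i^j,$$
where $\|c\|$ is the Euclidean norm.

**Lemma 4.** *With $\mu=2/\sqrt3$ and an absolute remainder constant,*
$$E\Phi(Z)=\frac12-\frac{\mu\Lambda_3}{6\sqrt\pi}+O(\Lambda_4).$$

*Proof.* The standardized outcomes $\xi_i$ satisfy $\xi_i^2=1+\mu\xi_i$. Define
$$\Sigma=\sum\alpha_i\xi_i,\qquad B_a=\sum_{A_i=a}\alpha_i^2\xi_i,\qquad B=B_0+B_1,\qquad\bar\xi_a=\sum_{A_i=a}|c_i|\xi_i .$$
Then $Z=\Sigma/\sqrt{1+\mu B+\Gamma}$, where
$$\Gamma=\sum_a\Big(-2\bar\xi_aB_a+\bar\xi_a^2\sum_{A_i=a}\alpha_i^2\Big).$$
Since $\sum|c_i|=2$, Hölder's inequality gives $\|c\|^2\le4\Lambda_4$. So $B_a$ and $\bar\xi_a$ have $L^4$ norms $O(\Lambda_4^{1/2})$, and $\Gamma$ has $L^2$ norm $O(\Lambda_4)$.

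Let $f(s)=s\Phi'(s)$. Uniformly in $s$ and $x>-1$,
$$\Phi(s/\sqrt{1+x})=\Phi(s)-xf(s)/2+O(x^2).$$
This follows from Taylor's theorem for $|x|\le1/2$, and from boundedness otherwise. Boundedness also covers a zero denominator. Hence
$$E\Phi(Z)=E\Phi(\Sigma)-\tfrac\mu2E\{Bf(\Sigma)\}+O(\Lambda_4).$$

Replace the $\xi_i$ one at a time by standard normal variables, and let $\Sigma_i$ be the intermediate sum with term $i$ omitted. Taylor expansion gives
$$E\Phi(\Sigma)=\tfrac12+\tfrac\mu6\sum\alpha_i^3E\Phi'''(\Sigma_i)+O(\Lambda_4),$$
$$E\{Bf(\Sigma)\}=\sum\alpha_i^3Ef'(\Sigma-\alpha_i\xi_i)+O(\Lambda_4).$$
A second replacement shows that each expectation on the right is within $O(\alpha_i^2+\sum_l|\alpha_l|^3)$ of its standard normal value. The total error is $O(\Lambda_4)$, because $(\sum|\alpha_l|^3)^2\le\Lambda_4$. Finally, $f'=-\Phi'''$ has standard normal mean $1/(4\sqrt\pi)$. Substitution proves the lemma. ∎

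**Proof of Theorem 1(b).** First suppose $c_0(\log n)^2\le k\le n^{1/10}$, with $c_0\ge1$ chosen below. Use the outcomes of Lemma 4 and $m=100\sqrt k/\log n$. Then (6) gives $P(\mathcal F^c)\le0.02+o(1)$.

On $\mathcal A$, $|\alpha_i|$ is within a factor 4 of $w_i/\sqrt Q$. Hence $\Lambda_4\le16h$, and the controls contribute $O(n^{-1/2})$ to $\Lambda_3$. The treated contribute a nonnegative amount.

By (i), (ii) and Markov's inequality, the following all hold with probability at least $1/2$ for large $n$: the events $\mathcal A$ and $\mathcal F$, the conclusion of (i), and $Q\le8m\bar w^2$. The treated contribution to $\Lambda_3$ is then at least an absolute constant times $m^{-1/2}$. Off $\mathcal A$, we use $|\Lambda_3|,\Lambda_4\le1$.

Integration by parts gives $d_n(P)\ge|E\{\Phi(Z)-1/2;\ \mathcal E\}|$. Lemmas 2 and 4 now yield
$$d_n(P)\ge c_3m^{-1/2}-c_4(m^{-1}+n^{-1/10})$$
for absolute constants $c_3,c_4>0$. We have $100\sqrt{c_0}\le m\le100n^{1/20}$. For a sufficiently large absolute $c_0$ and large $n$, the right side is at least $c_3m^{-1/2}/2$. This is the required order.

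For $k\le c_0(\log n)^2$, choose absolute $m$ and $p$ making (9) less than $1/2$. Since $P(\mathcal E)\to1$, we get $d_n(P)\ge1/5$ for large $n$. Take $\eta_0=\min(p,1/4)$. ∎

**Proof of Theorem 3(b).** Use the design with $\kappa=0$ and $m=(\log n)^{-\varepsilon/2}$. Let $P(T>t)=1/2$, with no censoring by time $t$.

The expected number of treated subjects with $y\ge0.6\log n$ is $0.2(\log n)^{1-\varepsilon/2}$, which is of larger order than the permitted count. So $\bar w\ge n^{0.6}$ with probability tending to one, whichever count is selected.

Partition the tail into at most $\log n$ unit intervals, and fix an integer $r>2/\varepsilon$. The probability that some interval contains $r$ treated subjects is at most $m^r\log n\to0$. Summing a geometric series, the retained treated tail subjects then have total weight at most $3r\bar w$.

The selection is independent of the outcomes, so the other retained subjects contribute $O_p(\sqrt n)=o_p(\bar w)$ to $\sum\psi_i$. Thus (8) holds. Since $|\psi_i|=w_i/2$, it gives $|Z|\le3r+o_p(1)$. Therefore
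$$\liminf_n\sup_{P\in\mathcal P(\eta)}d_n(P)\ge1-\Phi(3r+1)>0.\qquad∎$$
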